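# Sharp performance bounds for maximum likelihood estimation of noise correlations in a windowed model of two-photon calcium imaging

Claude

*Autonomous unpublished manuscript*

**Abstract** Neuronal correlations can be estimated from two-photon fluorescence without first recovering the spikes. The available guarantee for this approach requires long windows of constant latent activity, and its error bound does not vanish as trials accumulate. We determine the optimal accuracy in the same Bernoulli-logistic model, with a scalar stimulus, a compact parameter set, and known baseline, calcium decay and noise level. The maximum likelihood estimator attains the minimax rate for noise correlations for every window of at least two frames, every number of trials, every decay constant and every positive noise level. At very high noise, this requires the stimulus to be held constant over runs of windows, and runs of one calcium decay time always suffice. When the noise is moderate relative to the window length, we also find the exact worst-case order of the distance to an oracle that observes the latent process. All bounds are non-asymptotic, and their constants depend only on the number of neurons and on the bounds assumed for the parameters and the stimulus.

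## Introduction

Signal and noise correlations separate the activity that neurons share because of a stimulus from the activity that they share because of latent inputs. In two-photon calcium imaging, both are seen through three layers of distortion: random spiking, slow calcium decay and measurement noise. Spike deconvolution can introduce systematic errors, and this has motivated likelihood methods that avoid it, both for firing rates (*Ganmor et al., 2016*) and for correlations (*Rupasinghe et al., 2021*).

Theorem 1 of *Rupasinghe et al., 2021* bounds the bias and variance of the maximum likelihood (ML) estimator for $N$ neurons and $L$ trials, when the latent input is constant on each of $K$ windows of $W$ frames. It compares the estimator with an oracle that sees this input. Three limitations remain. First, the bounds are conditional on a high-probability event and require $W$ to grow as a power of $KLN$. Secondly, the excess over the oracle contains a term of order at least $W^{-1/2+\epsilon}$ and a term $\mathcal O(\sigma_w^2)$, where $\sigma_w^2$ is the observation noise variance. Neither decreases with $K$ or $L$, so consistency at a fixed noise level does not follow. Finally, there is no lower bound.

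Sharper results are known for related models. If the spikes are observed, the problem is a logistic mixed model. As both the number and the size of the groups diverge, *Jiang et al., 2022* found the leading asymptotic variance of ML and *Maestrini et al., 2023* found the second term. *Gao et al., 2026* proved asymptotic normality for random intercepts without restricting the relative growth. For Gaussian signals in additive noise, precise information bounds are available (*Gloter and Jacod, 2001*; *Sabel and Schmidt-Hieber, 2014*; *Holtz, 2018*). Physical limits on detecting single spikes were studied by *Wilt et al., 2013*. These results do not cover the fluorescence likelihood, which is not Gaussian and does not factorize over windows.

Here, we analyze that likelihood directly, over a compact parameter set. Under the assumptions stated below, we improve on the existing guarantee by: (1) removing the conditioning, the growth requirement on $W$ and the noise floor, (2) reducing the excess over the oracle to order $(KLW)^{-1/2}$ at fixed noise, once $W\ge 3\sigma_w^2$, (3) identifying the minimax rate for noise correlations jointly in $K$, $L$, $W$, the noise level and the calcium decay, and showing that ML attains it, and (4) giving a necessary and sufficient condition for reproducing the oracle.

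## Results

We first describe the model and the estimators, and then state the performance bounds and their consequences.

### Signal and noise correlations

We use the model under which *Rupasinghe et al., 2021* prove their theorem. Each trial $l=1,\dots,L$ has $T=KW$ frames. For a frame $t$ in window $k$,

$$
\begin{aligned}
&x_{k,l}\sim\mathcal N(\mu+s_kd,\ \Sigma),\qquad \lambda_{k,l}=\phi(x_{k,l}),\qquad n^{(j)}_{t,l}\sim \mathrm{Bernoulli}\big(\lambda^{(j)}_{k,l}\big),\\
&z_{t,l}=\alpha z_{t-1,l}+n_{t,l},\qquad y_{t,l}=z_{t,l}+\sigma_w w_{t,l},\qquad z_{0,l}=0 .
\end{aligned}\tag{1}
$$

Here $s_k$ is a scalar stimulus, $d\in\mathbb R^N$ is the stimulus kernel, and $\phi(x)=e^x/(1+e^x)$ acts coordinatewise. The vectors $x_{k,l}$ are independent, and the spikes are independent given $x$. The $w_{t,l}$ are independent standard Gaussian vectors, independent of $x$ and $n$. Only $y$ is observed.

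The parameter is $\theta=(d,\Sigma)$, with $|\theta|^2=|d|^2+\|\Sigma\|_F^2$. The signal covariance is $dd^\top$ times the empirical variance of the stimulus. The noise correlations are $\mathbf N_{ij}=\Sigma_{ij}/\sqrt{\Sigma_{ii}\Sigma_{jj}}$.

### Theoretical analysis of the maximum likelihood estimator

The observation noise enters the bounds through two ratios,

$$
a=\frac{\sigma_w^2\gamma^2}{W},\qquad b=\frac{\sigma_w^2}{W^3},\qquad\text{where }\gamma=1-\alpha+\frac1T .
$$

They determine an *effective sample size* $\nu$ and an *oracle gap* $\delta$:

$$
\nu=\frac{KL}{(1+a)^{3/2}(1+a+b)^{1/2}},\qquad \delta=\frac1W+a+b. \tag{2}
$$

Fix a constant $\Lambda\ge2$. We use the following assumptions.

**Assumption (1).** $W\ge2$. The quantities $\alpha\in[0,1)$, $\sigma_w>0$, $\mu$ and $s_1,\dots,s_K$ are known.

**Assumption (2).** $\|\mu\|_\infty\le\Lambda$, $|s_k|\le\Lambda$ and $\sigma_s^2:=K^{-1}\sum_ks_k^2\ge1/\Lambda$. The parameter lies in

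$$
\Theta=\{(d,\Sigma):\ \Lambda^{-1}I\preceq\Sigma\preceq\Lambda I,\ \ d^\top\Sigma^{-1}d\le\Lambda\}.
$$

**Assumption (3).** Every maximal run of equal values in $s_1,\dots,s_K$ has length at least $\ell:=\lceil\sqrt{b/(\Lambda+a)}\,\rceil$.

Note that $\ell\le\lceil1/(W\gamma)\rceil\le K$. Assumption (3) imposes nothing if $\sigma_w^2\le\Lambda W^3$ or if $W(1-\alpha)\ge1$. It holds at every noise level if each run lasts at least one calcium decay time, that is, $1/(1-\alpha)$ frames.

Let $\widehat\theta=(\widehat d,\widehat\Sigma)$ be any measurable maximizer over $\Theta$ of the likelihood $p_\theta(y)$. The oracle estimator $\theta^\circ=(d^\circ,\Sigma^\circ)$ maximizes the likelihood of $x$ over the same set.

**Theorem 1 (Sharp Performance Bounds).** *Under Assumptions (1) and (2), the following statements hold with constants $C,c>0$ that depend only on $N$ and $\Lambda$.*

*(i) If Assumption (3) holds, then for all $\theta\in\Theta$ and $R>0$,*

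$$
\mathbb P_\theta\big(\sqrt\nu\,|\widehat\theta-\theta|\ge R\big)\le Ce^{-cR^2},\qquad \mathbb E_\theta|\widehat\theta-\theta|^2\le C\min\{1,1/\nu\}.
$$

*(ii) If $a+b\le1$, then for all $\theta\in\Theta$,*

$$
\mathbb E_\theta|\widehat\theta-\theta^\circ|^2\le \frac{C\delta}{KL}. \tag{3}
$$

*If in addition $\theta$ is at distance at least $1/\Lambda$ from the boundary of $\Theta$, then with $\mathcal E=C\sqrt{\delta/(KL)}+Ce^{-cKL}$ and for all $i,j$,*

$$
\begin{aligned}
|\mathrm{bias}(\widehat d_j)|&\le\mathcal E,&
\sqrt{\mathrm{Var}(\widehat d_j)}&\le\sqrt{\frac{\Sigma_{jj}}{KL\sigma_s^2}}+\mathcal E,\\
|\mathrm{bias}(\widehat\Sigma_{ij})|&\le\frac{|\Sigma_{ij}|}{KL}+\mathcal E,&
\sqrt{\mathrm{Var}(\widehat\Sigma_{ij})}&\le\frac{\sqrt{(KL-1)(\Sigma_{ij}^2+\Sigma_{ii}\Sigma_{jj})}}{KL}+\mathcal E .
\end{aligned}
$$

*(iii) Let $i\ne j$, and let $f(y)$ be any estimator. Then*

$$
\sup_{\theta\in\Theta}\mathbb E_\theta(f-\Sigma_{ij})^2\ge c\min\{1,1/\nu\}, \tag{4}
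$$

*and the same holds with $\mathbf N_{ij}$ in place of $\Sigma_{ij}$. If $KL\ge C$, then at $\theta=(0,I)$,*

$$
\mathbb E_\theta(f-\Sigma^\circ_{ij})^2\ge \frac{c\min\{1,\delta\}}{KL}. \tag{5}
$$

*Proof.* See Appendix 1. ∎

#### Remark 1: When the oracle can be reproduced

The condition $a+b\le1$ holds whenever $W\ge3\sigma_w^2$. By Equation 3, the root mean square distance to the oracle is then at most $C(1+\sigma_w)/\sqrt{KLW}$. Relative to the excess in *Rupasinghe et al., 2021*, this gains a factor $\sqrt{KL}$ and removes both the factor $W^\epsilon$ and the additive $\mathcal O(\sigma_w^2)$ term. The exponential term in $\mathcal E$ arises only from passing to the unconstrained oracle used there.

Equation 5 shows that no estimator does better in the worst case. Fix $N\ge2$ and $\Lambda$, and let $KL\to\infty$. Some estimator is within $o((KL)^{-1/2})$ of the oracle in root mean square, uniformly on $\Theta$, if and only if $\delta\to0$. Equivalently,

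$$
W\to\infty,\qquad \sigma_w^2(1-\alpha)^2=o(W),\qquad \sigma_w^2=o(W^3).
$$

In that case ML is such an estimator. The noise variance need not be small and may even diverge.

#### Remark 2: Effect of the noise level and the calcium decay

Under Assumptions (1–3), the minimax mean squared error for a noise correlation has order $\min\{1,1/\nu\}$. Uniformly consistent estimation is therefore possible exactly when $\nu\to\infty$. There are four regimes:

| Regime | Order of $KL/\nu$ |
|---|---|
| $a\le1$ and $b\le1$ | $1$ |
| $a\le1\le b$ | $\sigma_w/W^{3/2}$ |
| $1\le a\le b$ | $\sigma_w^4\gamma^3/W^3$ |
| $a\ge\max\{1,b\}$ | $\sigma_w^4\gamma^4/W^2$ |

The linear dependence on $\sigma_w$ in the second row is the counterpart of the Gaussian result of *Gloter and Jacod, 2001*. At a fixed fluorescence increment per spike, slower calcium decay increases $\nu$.

#### Remark 3: Effect of the number of trials and neurons

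For fixed $K$, $W\ge2$, $\alpha$ and $\sigma_w$, part (i) gives an error of order $L^{-1/2}$. The restriction $W\ge2$ cannot be dropped. If $W=1$, $\mu=d=0$ and $\Sigma$ is diagonal, the spikes are fair coins whatever the variances are.

The dependence of the constants in part (i) on $N$ can be avoided by fitting pairs of neurons. Each pair follows Equation 1 with $N=2$ and inherits the assumptions. By a union bound, pairwise ML estimates all noise correlations to within $C\sqrt{\log(N/\eta)/\nu}$ with probability at least $1-\eta$, where $C$ depends only on $\Lambda$. The proof of Equation 4 also gives a constant free of $N$.

## Discussion

In this model, the optimal accuracy of noise correlation estimates is governed by the single quantity $\nu$, and ML attains it up to a constant factor. Observation noise reduces the effective sample size but causes no persistent bias.

The analysis has several limitations. Unlike *Rupasinghe et al., 2021*, who condition on an event, we constrain the estimator to a compact set. The constants are not explicit, and we do not claim uniformity as firing rates tend to zero. At very high noise, the upper bound does not cover stimuli that violate Assumption (3). The lower bounds concern the off-diagonal entries of $\Sigma$, and hence $\theta$ as a whole, but particular stimuli may allow faster estimation of $d$. Finally, as in the earlier theorem, the guarantees concern exact ML and not its variational approximation.

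## Materials and methods

### Overview of the proof

We show that one explicit distance $\rho$ on $\Theta$ controls the likelihood from both sides. One direction uses tapered local averages, as in the pre-averaging method of *Jacod et al., 2009*. The other cuts the noise into independent blocks, in the spirit of the block comparisons of *Gloter and Jacod, 2001*. The main new step is an exchange of spikes between frames, which handles their discreteness (Equation 14).

The passage to ML follows *Ibragimov and Has'minskii, 1981*. To avoid a logarithmic loss, we embed $(\Theta,\rho)$ in a space of bounded dimension, using a finiteness argument for analytic families that goes back to Bautin (see *Roytwarf and Yomdin, 1997*). The oracle comparison and the truncated logit come from *Rupasinghe et al., 2021*. We combine them with the missing-data identities of *Louis, 1982*, and use no Laplace expansion. Equation 5 is proved by an argument of van Trees type (*Gill and Levit, 1995*).

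### Notation and standard tools

We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|_q$ for the $L^q$ norm of a random variable, and $q'=q/(q-1)$ for $q\ge2$. Constants, including those implicit in $\asymp$, may depend on $N$, $\Lambda$ and the moment order. We use the following standard facts.

**(T1) Moment inequality.** Independent centered variables satisfy $\|\sum Z_i\|_q^2\le C\sum\|Z_i\|_q^2$ (Marcinkiewicz–Zygmund).

**(T2) Gaussian shifts.** Let $\xi\sim\mathcal N(0,\Gamma)$ and $|v|_*^2=v^\top\Gamma^{-1}v$. If $|v|_*$ is bounded by a constant, then $|\mathbb Ef(\xi+v)-\mathbb Ef(\xi)|\le C|v|_*\|f(\xi)\|_{q'}$. This is Hölder's inequality applied to the likelihood ratio.

**(T3) Stein's identity.** Let $x$ be Gaussian with covariance $\Lambda^{-1}I\preceq\Sigma\preceq\Lambda I$, and let $V$ be bounded and continuous. There is a function $g$ with $\sup|g|\le C\sup|V|$ such that

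$$\mathrm{Cov}\big(V(x^{(j)}),\Psi(x)\big)=\sum_i\Sigma_{ij}\,\mathbb E\big[g(x^{(j)})\,\partial_i\Psi(x)\big]$$

for all bounded $\Psi$ with bounded gradient. This is Gaussian integration by parts with the bounded solution of Stein's equation (*Chen et al., 2011*, Lemma 2.4).

**(T4) Hellinger distance.** Let $H^2=\int(\sqrt p-\sqrt{p'})^2$. Total variation is at most $H$, and $|\mathbb Ef-\mathbb E'f|^2\le2H^2(\mathbb Ef^2+\mathbb E'f^2)$. The affinity $\int\sqrt{pp'}=1-H^2/2$ is at most $\sqrt{\mathbb P(A)}+\sqrt{\mathbb P'(A^c)}$ for every event $A$. It is multiplicative over independent observations and cannot decrease on passing to a statistic.

**(T5) Chaining.** Let $Q\subset\mathbb R^\kappa$ have diameter at most $r_0$, and let $q>\kappa$. Suppose $G_v(y)$ is continuous in $v\in Q$ and $\|G_v-G_{v'}\|_{L^q(dy)}\le A|v-v'|$. Then

$$\Big\|\sup_{v,v'\in Q}|G_v-G_{v'}|\Big\|_{L^q(dy)}\le CAr_0 .$$

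Indeed, the net at scale $2^{-i}r_0$ contributes at most $CAr_02^{-i(1-\kappa/q)}$.

## Appendix 1

### Proof of Theorem 1

**The noise.** For each neuron and trial, put $u_t=y_t-\alpha y_{t-1}$, with $y_0=0$. Write this invertible transformation as $u=Dy=n+\sigma_wDw$. For $v\in\mathbb R^T$, set $v_{T+1}=0$ and $(\nabla v)_t=v_t-v_{t+1}$. Since $(D^\top v)_t=v_t-\alpha v_{t+1}$,

$$(1-\alpha)|v|\le|D^\top v|,\qquad |D^\top v-\nabla v|\le(1-\alpha)|v|,\qquad |v|\le T|\nabla v|.$$

These give $|\nabla v|\le2|D^\top v|$ and $\gamma|v|\le3|D^\top v|$, and hence

$$
\tfrac1{13}\big(\gamma^2|v|^2+|\nabla v|^2\big)\le|D^\top v|^2\le2\big(\gamma^2|v|^2+|\nabla v|^2\big). \tag{6}
$$

Given a partition of the frames into intervals, define a block diagonal matrix $\Gamma$ by

$$v^\top\Gamma v=\frac{\sigma_w^2}{13}\Big(\gamma^2|v|^2+\sum(v_t-v_{t+1})^2\Big),$$

where the sum runs over neighboring frames in the same interval. The *enhanced observations* are $\widetilde u=n+\xi$, with independent $\xi\sim\mathcal N(0,\Gamma)$ for each neuron and trial. By Equation 6, $\Gamma\preceq\sigma_w^2DD^\top$. Thus $u$ can be generated from $\widetilde u$ by adding independent noise whose law does not depend on $\theta$.

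Let $e_t$ be the unit vector of frame $t$. On an interval of $M$ frames, the norm in (T2) satisfies

$$
|v|_*^2\le\frac{13|v|^2}{\sigma_w^2\gamma^2},\qquad |e_t-e_{t'}|_*^2\le\frac{13M}{\sigma_w^2},\qquad |e_t|_*^2\le\frac{26M}{\sigma_w^2}+\frac{26}{M\sigma_w^2\gamma^2}. \tag{7}
$$

The first bound is immediate. The second is dual to $|v_t-v_{t'}|^2\le M\sum(v_i-v_{i+1})^2$. The third follows from $e_t=M^{-1}\mathbf 1+M^{-1}\sum_{t'}(e_t-e_{t'})$.

**The distance.** Assumption (3) is in force until the end of the proof of part (i). Divide each trial into *segments* of $r\in[\ell,2\ell)$ windows on which the stimulus is constant. Put $h=1/(1+a)$. The definition of $\ell$ gives

$$
b\le\Lambda\ell^2/h,\qquad b\ge\ell^2/(4h)\ \text{ if }\ell\ge2,\qquad \nu=\frac{KLh^2}{\sqrt{1+bh}}\asymp\frac{KLh^2}{\ell}. \tag{8}
$$

Let $m(\eta,v)=\mathbb E\phi(X)$ for $X\sim\mathcal N(\eta,v)$. Let $m_k=\mathbb E_\theta\lambda_{k,l}$, whose coordinates are $m(\mu_j+s_kd_j,\Sigma_{jj})$. Primes denote the same quantities under $\theta'$. Define

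$$
\rho(\theta,\theta')^2=hL\sum_k|m_k-m_k'|^2+\nu|\Sigma-\Sigma'|^2\ \asymp\sum_{\text{segments}}\big(h\ell|m-m'|^2+h^2|\Sigma-\Sigma'|^2\big). \tag{9}
$$

The last sum runs over the segments of all trials, and $m$ is the common value of $m_k$ on a segment.

**Lemma 1.** *For $x\sim\mathcal N(\eta,\Sigma)$, the maps $(\eta,\Sigma)\mapsto(\mathbb E\phi(x),\Sigma)$ and $(\eta,\Sigma)\mapsto(\mathbb E\phi(x),\mathrm{Cov}\,\phi(x))$ are bi-Lipschitz on compact subsets of $\mathbb R^N\times\{\Sigma\succ0\}$. Moreover, $\rho(\theta,\theta')\ge c\sqrt\nu\,|\theta-\theta'|$.*

*Proof of Lemma 1.* It suffices to show that the two smooth maps are injective and have injective differentials. Since $\partial_\eta m>0$ and $m(\cdot,v)$ has range $(0,1)$, the first map is a diffeomorphism onto $(0,1)^N\times\{\Sigma\succ0\}$.

For the second, begin with one coordinate. Let $\psi$ be the difference of two distinct normal densities, or a nonzero directional derivative of a normal density in its parameters. Its sign is that of a nonzero polynomial of degree at most two. Since $\phi$ is increasing, some polynomial $P$ of degree at most two satisfies $P(\phi)\psi>0$ outside a finite set. As $\int\psi=0$, the integrals $\int\phi\psi$ and $\int\phi^2\psi$ cannot both vanish. This treats the pairs $(\eta_j,\Sigma_{jj})$. With these fixed, the $(i,j)$ entry of $\mathrm{Cov}\,\phi(x)$ depends only on $\Sigma_{ij}$, and its derivative is $\mathbb E[\phi'(x^{(i)})\phi'(x^{(j)})]>0$.

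Finally, the first map gives $|s_k||d-d'|\le C(|m_k-m_k'|+|\Sigma-\Sigma'|)$. Square this, average over $k$, and use $\nu\le hKL$. ∎

### Separating the distributions

Consider $r$ consecutive windows, and number their frames $t=1,\dots,M$, where $M=rW$. Let $g_t$ be proportional to $t(M+1-t)$ on these frames and zero elsewhere, with $\sum g_t=1$. Then $g_t\le3/(2M)$ and $|g_t-g_{t+1}|\le6/M^2$. Define

$$
\widehat\lambda=\sum_tg_tu_t\in\mathbb R^N .
$$

By Equation 6, this is $\sum g_tn_t$ plus independent centered Gaussian noise, whose variance in each coordinate is

$$
\sigma_w^2|D^\top g|^2\le C(a/r+b/r^3). \tag{10}
$$

The statistic involves only its own windows and the noise in the preceding frame. Statistics from pairwise non-adjacent stretches are therefore independent.

**Lemma 2.** *For all $\theta,\theta'\in\Theta$, $\ \int\sqrt{p_\theta p_{\theta'}}\le\exp(-c\rho(\theta,\theta')^2)$.*

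*Proof of Lemma 2.* Fix a segment, and put $\zeta=\sqrt{h\ell}(\widehat\lambda-m)$ and $A=\sqrt{h\ell}\,|m-m'|$. Let $\bar g_k\le3/(2r)$ be the total weight of window $k$. By Hoeffding's inequality over windows and Equations 8 and 10, $\zeta$ minus its mean is sub-Gaussian with a bounded constant under either parameter. The mean is zero under $\theta$ and has norm $A$ under $\theta'$.

We claim that the affinity between the two laws of $\zeta$ is at most

$$
\exp\big(-c(A^2+h^2|\Sigma-\Sigma'|^2)\big). \tag{11}
$$

A half-space test and (T4) bound the affinity by $2e^{-cA^2}$. Since $h|\Sigma-\Sigma'|\le C$, this proves the claim when $A$ exceeds a large constant $A_0$.

Now let $A\le A_0$. Conditioning on the latent variables gives

$$
\begin{aligned}
\mathrm{Cov}(\widehat\lambda)_{ij}&=\Big(\sum\bar g_k^2\Big)\mathrm{Cov}(\lambda)_{ij}\qquad(i\ne j),\\
\mathrm{Cov}(\widehat\lambda)_{jj}&=\Big(\sum\bar g_k^2-|g|^2\Big)\mathrm{Cov}(\lambda)_{jj}+|g|^2m^{(j)}(1-m^{(j)})+\sigma_w^2|D^\top g|^2 .
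\end{aligned}
$$

Neighboring weights in the segment differ by a factor of at most two. Because $W\ge2$, we have $g_t\le2\bar g_k/3$ in window $k$. Hence $\sum\bar g_k^2-|g|^2\ge\frac13\sum\bar g_k^2\ge1/(3r)$. Also $|g|^2\le C/r$. It follows that

$$
|\mathbb E'\zeta\zeta^\top-\mathbb E\zeta\zeta^\top|\ge ch\,|\mathrm{Cov}'(\lambda)-\mathrm{Cov}(\lambda)|-Ch|m-m'|-A^2 .
$$

The two subtracted terms are at most $CA$. The fourth moments of $\zeta$ are bounded under both laws. Applying (T4) to the entries of $\zeta$ and $\zeta\zeta^\top$ therefore gives

$$H\ge c\big(A+h|\mathrm{Cov}'(\lambda)-\mathrm{Cov}(\lambda)|\big).$$

Since $h|m-m'|\le A$, Lemma 1 yields $H\ge c(A+h|\Sigma-\Sigma'|)$. This proves Equation 11.

Multiply these bounds over the odd-numbered segments or over the even-numbered ones, whichever contribute more to Equation 9. ∎

### Bounding the increments of the likelihood

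**Lemma 3.** *For every $q\ge2$ and all $\theta,\theta'\in\Theta$, $\ \|p_\theta^{1/q}-p_{\theta'}^{1/q}\|_{L^q(dy)}\le C\rho(\theta,\theta')$.*

*Proof of Lemma 3.* Interpolate $(m_k,\Sigma)$ linearly in $\tau\in[0,1]$ between the two parameters. In each window, choose the Gaussian mean $\eta_k$ that produces the interpolated $m_k$. Dots denote derivatives in $\tau$. By the diffeomorphism in Lemma 1, $\eta_k$ stays bounded and $|\dot\eta_k|\le C(|\dot m_k|+|\dot\Sigma|)$. In particular, $1/\lambda$ and $1/(1-\lambda)$ have bounded moments of every order along the path.

The $L^q(dy)$ norm of $\partial_\tau p_\tau^{1/q}$ is $1/q$ times the $L^q$ norm of the score of $y$. That score is a conditional expectation of the score of $\widetilde u$, where we partition the frames into segments. The segments of $\widetilde u$ are independent. By (T1) and Equation 9, it suffices to show that the score $S$ of one segment satisfies

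$$
\|S\|_q\le C\big(\sqrt{h\ell}\,|\dot m|+h|\dot\Sigma|\big). \tag{12}
$$

*Case 1: $a<1$ and $\ell\le2$.* Here $h\ge1/2$. The score $S$ is a conditional expectation of the score of at most three Gaussian vectors, which proves Equation 12.

*Case 2: $a\ge1$ and $\ell=1$.* The segment is one window. Let $\psi$ be the score of its latent vector, and let $F=\Gamma^{-1/2}(n-\mathbb En)$, with the centering frozen at the current $\tau$. Equation 7 gives $|F|^2\le13N/a\le Ch$.

Put $\mathcal L_F(v)=\exp(\langle v,F\rangle-|F|^2/2)$. The centered and whitened observation has density $\mathbb E\mathcal L_F(v)$ with respect to standard Gaussian measure. By Jensen's inequality, this density is at least $\exp(-\mathbb E|F|^2/2)\ge c$. Its derivative in $\tau$ is

$$
\langle v,\mathbb E\psi F\rangle+\mathbb E\big[\psi\,(\mathcal L_F(v)-1-\langle v,F\rangle)\big].
$$

In $L^q$ of the Gaussian measure, the first term has norm at most $C\sqrt h|\dot m|$, because $\mathbb E\psi n_t=\dot m$. The second has norm at most $C\,\mathbb E[|\psi||F|^2]\le Ch(|\dot m|+|\dot\Sigma|)$. Together with the lower bound on the density, this proves Equation 12.

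*Case 3: $a\ge1$ and $\ell\ge2$, or $a<1$ and $\ell\ge3$.* Put $\epsilon=\sqrt{h/\ell}/W\le1$. Equations 7 and 8 give

$$|e_t-e_{t'}|_*\le C\epsilon,\qquad\text{and}\qquad |e_t|_*\le C\epsilon\ \text{ if }a\ge1 .$$

*Step 1: the effect of one added spike.* Let $\mathcal G$ be a set of windows in the segment, with $|\mathcal G|\ge\ell/4$ if $a<1$. Let $U$ be the array of spikes in these windows, extended by zero to the segment, plus independent Gaussian noise with covariance $\Gamma/2$. Let $e$ be the unit vector of any neuron $j$ at any frame of the segment. We claim that, for bounded $f$,

$$
|\mathbb Ef(U+e)-\mathbb Ef(U)|^{q'}\le(C\epsilon)^{q'}\,\mathbb E\big[|f(U)|^{q'}+|f(U+e)|^{q'}\big]. \tag{13}
$$

For $a\ge1$, this follows from (T2) after conditioning on the spikes.

For $a<1$, we exchange the added spike with a spike in $\mathcal G$. Let $e'$ be the unit vector of neuron $j$ at a frame $t'$ in a window $k\in\mathcal G$. Let $U^-$ be $U$ with that spike variable set to zero. Abbreviate $X=x_k^{(j)}$ and $\lambda=\phi(X)$. For $\beta,\beta'\in\{0,1\}$, put

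$$
f_{\beta\beta'}=\mathbb E[f(U^-+\beta e+\beta'e')\mid x],\qquad \Phi_\beta=\mathbb E[f(U+\beta e)\mid x]=(1-\lambda)f_{\beta0}+\lambda f_{\beta1}.
$$

Then

$$
\Phi_1-\Phi_0=(f_{10}-f_{01})+(1-\lambda)(f_{01}-f_{00})+\lambda(f_{11}-f_{10}). \tag{14}
$$

Applying (T2) to the shift $e-e'$ gives

$$|f_{10}-f_{01}|\le C\epsilon\,\lambda^{-1/q'}\,\mathbb E[|f(U)|^{q'}\mid x]^{1/q'}.$$

By Hölder's inequality, its expectation is at most $C\epsilon\|f(U)\|_{q'}$.

The sum of $f_{\beta1}-f_{\beta0}$ over the frames $t'$ of window $k$ is $\partial_\lambda\Phi_\beta=\partial_X\Phi_\beta/(\lambda(1-\lambda))$. The average of the last two terms of Equation 14 over all frames in $\mathcal G$ is therefore

$$
\frac1{W|\mathcal G|}\sum_{k\in\mathcal G}\Big[\big(1+e^{-x_k^{(j)}}\big)\partial_{x_k^{(j)}}\Phi_0+\big(1+e^{x_k^{(j)}}\big)\partial_{x_k^{(j)}}\Phi_1\Big].
$$

For $\chi(X)=1+e^{\pm X}$, Gaussian integration by parts gives $\mathbb E[\chi(X)\partial_X\Phi_\beta]=\mathbb E[\Phi_\beta Z_k]$, where

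$$Z_k=\chi(X)\big(\Sigma^{-1}(x_k-\eta_k)\big)_j-\chi'(X).$$

For either sign, the $Z_k$ are independent and centered, with bounded moments. By (T1) and Hölder's inequality, the expectation of the average is at most

$$CW^{-1}|\mathcal G|^{-1/2}\big(\|f(U)\|_{q'}+\|f(U+e)\|_{q'}\big)$$

in absolute value. Since $h\ge1/2$, this proves Equation 13.

*Step 2: the score.* For bounded $f$, let $\Phi=\mathbb E[f(\widetilde u)\mid x]$. This is a polynomial in the spike probabilities of the segment. Write $\partial_{kj}$ for the derivative in $\lambda_k^{(j)}$. Differentiating the Gaussian law gives

$$
\partial_\tau\mathbb Ef=\sum_k\mathbb E\Big[\sum_jV_j(x_k^{(j)})\,\partial_{kj}\Phi+\frac12\sum_{i,j}\dot\Sigma_{ij}\phi'(x_k^{(i)})\phi'(x_k^{(j)})\,\partial_{ki}\partial_{kj}\Phi\Big],
$$

where $V_j=\dot\eta^{(j)}\phi'+\frac12\dot\Sigma_{jj}\phi''$ has expectation $\dot m^{(j)}$. By (T3),

$$
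\partial_\tau\mathbb Ef=\sum_k\Big\{\sum_j\dot m^{(j)}\,\mathbb E\,\partial_{kj}\Phi+\sum_{i,j}\mathbb E\big[B_{ij}(x_k)\,\partial_{ki}\partial_{kj}\Phi\big]\Big\},\qquad |B_{ij}|\le C(|\dot m|+|\dot\Sigma|). \tag{15}
$$

The derivative $\partial_{kj}\Phi$ is a sum of $W$ conditional expectations of first differences of $f$, each in one spike variable of window $k$. Likewise, $\partial_{ki}\partial_{kj}\Phi$ is a sum of at most $W^2$ conditional expectations of mixed second differences, each in two distinct spike variables.

Consider one second difference, with unit vectors $e,e'$. Split the other $r-1$ windows into two groups as evenly as possible. If $a<1$, then $r\ge3$, so each group has at least $r/4$ windows. Split the Gaussian noise into two independent halves. This gives independent arrays $U_1,U_2$ of the form used in Step 1.

Condition on $x_k$ and on the array $v$ of the remaining spikes of window $k$. Apply Equation 13 first with $(U_1,e)$ and then with $(U_2,e')$. The conditional expectation of the second difference is then bounded in absolute value by

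$$
C\epsilon^2\Big(\sum_{\beta,\beta'}\mathbb E\big[|f(v+U_1+U_2+\beta e+\beta'e')|^{q'}\,\big|\,v\big]\Big)^{1/q'}\le C\epsilon^2\varpi^{-1/q'}\,\mathbb E\big[|f(\widetilde u)|^{q'}\,\big|\,x_k,v\big]^{1/q'}.
$$

Here $\varpi=\phi'(x_k^{(i)})\phi'(x_k^{(j)})$ is a lower bound for the probability of each of the four values of the two spikes. By Hölder's inequality, the right side has expectation at most $C\epsilon^2\|f(\widetilde u)\|_{q'}$. In the same way, a single application of Equation 13 bounds the expectation of a first difference by $C\epsilon\|f(\widetilde u)\|_{q'}$.

Equation 15 now gives

$$
|\mathbb E[Sf]|=|\partial_\tau\mathbb Ef|\le Cr\big(W\epsilon|\dot m|+W^2\epsilon^2(|\dot m|+|\dot\Sigma|)\big)\|f(\widetilde u)\|_{q'} .
$$

Since $r<2\ell$ and $W\epsilon=\sqrt{h/\ell}$, duality proves Equation 12. ∎

### Bounding the risk of $\widehat\theta$

**Lemma 4.** *There are an integer $\kappa\le C$ and a map $\iota:\Theta\to\mathbb R^\kappa$ such that $|\iota(\theta)-\iota(\theta')|\asymp\rho(\theta,\theta')$.*

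*Proof of Lemma 4.* Consider the functions

$$f(s)=m(\mu_j+sd_j,\Sigma_{jj})-m(\mu_j+sd_j',\Sigma_{jj}').$$

They are jointly real-analytic in $s$ and the five parameters, on a neighborhood of the compact set allowed by Assumption (2). The ring of analytic germs at a point is Noetherian. Near each point, some derivative $f^{(J+1)}$ in $s$ is therefore a combination of $f,\dots,f^{(J)}$ with analytic coefficients. Differentiating shows that the same holds for every larger $J$. By compactness, there are $J$ and $C_1$, depending only on $\Lambda$, such that

$$
|f^{(J+1)}(s)|\le C_1\sum_{i\le J}|f^{(i)}(s)|\qquad(|s|\le\Lambda). \tag{16}
$$

Partition $[-\Lambda,\Lambda]$ into boundedly many intervals of length at most $\min\{1,1/(2C_1(J+1))\}$. Fix one interval $\mathcal I$. Let $\|\cdot\|$ be the $L^2$ norm for the empirical distribution of the $s_k$, restricted to $\mathcal I$. Let $P$ be the orthogonal projection of $f$ onto polynomials of degree at most $J$. We claim that $\|f\|\le C\|P\|$.

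This is clear if $\mathcal I$ contains at most $J+1$ distinct stimulus values. Otherwise, orthogonality forces $f-P$ to have at least $J+1$ distinct zeros in $\mathcal I$. Indeed, if it had fewer, a polynomial of degree at most $J$ with the same sign would have positive inner product with it. Put $B=\sup_{\mathcal I}|f^{(J+1)}|$. Rolle's theorem gives $\sup_{\mathcal I}|(f-P)^{(i)}|\le|\mathcal I|B$ for $i\le J$. By Equation 16,

$$B\le2C_1\sum_{i\le J}\sup_{\mathcal I}|P^{(i)}|.$$

Let $\omega_0,\dots,\omega_{J+1}$ be the monic orthogonal polynomials for $\|\cdot\|$. Their zeros are simple and lie in $\mathcal I$, so the polynomials and their derivatives are bounded there by a constant. Each minimizes the norm among monic polynomials of its degree. Hence $\|\omega_{i+1}\|\le\|(s-s_*)\omega_i\|\le\|\omega_i\|$ for any $s_*\in\mathcal I$. Writing $P=\sum_{i\le J}c_i\omega_i$, we obtain

$$B\le C\max_i|c_i|\le C\|P\|/\|\omega_{J+1}\|.$$

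The polynomial that interpolates $f$ at the zeros of $\omega_{J+1}$ has pointwise error at most $B|\omega_{J+1}|$. Therefore $\|f-P\|\le B\|\omega_{J+1}\|\le C\|P\|$, which proves the claim.

For each neuron and interval, take orthonormal coordinates of the projection of $s\mapsto m(\mu_j+sd_j,\Sigma_{jj})$, and multiply them by $\sqrt{hKL}$. These coordinates, together with $\sqrt\nu\,\Sigma$, define $\iota(\theta)$. ∎

*Proof of part (i).* Fix $q>\max\{\kappa,2\}$, and let $\theta$ be the true parameter. Take $R\ge1$ and $0<r_0\le1$. By Lemma 4, the shell $\{\theta':R\le\rho(\theta,\theta')<R+1\}$ can be partitioned into at most $(CR/r_0)^\kappa$ cells of $\rho$-diameter at most $r_0$. Choose a point $\theta_Q$ in each cell $Q$.

If $\widehat\theta\in Q$, then $p_{\widehat\theta}\ge p_\theta$ implies that

$$
p_{\theta_Q}^{1/q}\ge\tfrac12p_\theta^{1/q}\qquad\text{or}\qquad\sup_{\theta'\in Q}\big|p_{\theta'}^{1/q}-p_{\theta_Q}^{1/q}\big|\ge\tfrac12p_\theta^{1/q}.
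$$

By Markov's inequality and Lemma 2, the first event has probability at most $Ce^{-cR^2}$. By Markov's inequality, Lemmas 3 and 4 and (T5), the second has probability at most $Cr_0^q$. With $r_0=e^{-cR^2/q}$, the probability that $\widehat\theta$ lies in the shell is at most $CR^\kappa e^{-c(1-\kappa/q)R^2}$.

Summing over shells and adjusting the constants gives $\mathbb P_\theta(\rho(\widehat\theta,\theta)\ge R)\le Ce^{-cR^2}$ for all $R>0$. Lemma 1 and the boundedness of $\Theta$ complete the proof. ∎

### Bounding the distance to the oracle

*Proof of part (ii).* Since $a+b\le1$, we have $\ell=1$, $\nu\ge KL/4$ and $\delta\le3/2$. In particular, part (i) applies. Put $\epsilon_*=\sqrt{\delta/(KL)}$.

*Step 1: reduction to sufficient statistics.* Use the natural parameter $\vartheta=(\Sigma^{-1}d,-\Sigma^{-1}/2)$, a bi-Lipschitz change of coordinates on $\Theta$. In these coordinates $\Theta$ is convex, because $(v,\Omega)\mapsto v^\top\Omega^{-1}v$ is convex for $\Omega\succ0$. Up to a constant, the log-likelihood of $x$ is $KL(\langle\vartheta,\mathcal S\rangle-\mathcal A(\vartheta))$, where

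$$
\mathcal S=\mathcal S(x)=\frac1{KL}\sum_{k,l}\big(s_k(x_{k,l}-\mu),\ (x_{k,l}-\mu)(x_{k,l}-\mu)^\top\big).
$$

The Hessian of $\mathcal A$ is $KL\,\mathrm{Cov}(\mathcal S)$. In a direction $(v,B)$ with $B$ symmetric, it equals

$$\sigma_s^2(v+2Bd)^\top\Sigma(v+2Bd)+2\,\mathrm{tr}(B\Sigma B\Sigma)\ge c(|v|^2+|B|^2).$$

The score of $y$ is $KL(\mathbb E_\vartheta[\mathcal S\mid y]-\nabla\mathcal A(\vartheta))$. By (T1), its $L^q$ norms are at most $C\sqrt{KL}$. The optimality conditions for the two estimators give

$$
\langle\mathbb E_{\widehat\vartheta}[\mathcal S\mid y]-\nabla\mathcal A(\widehat\vartheta),\ \vartheta^\circ-\widehat\vartheta\rangle\le0,\qquad\langle\mathcal S-\nabla\mathcal A(\vartheta^\circ),\ \widehat\vartheta-\vartheta^\circ\rangle\le0 .
$$

Adding them and using strong convexity,

$$
|\widehat\vartheta-\vartheta^\circ|\le C\,\big|\mathbb E_{\widehat\vartheta}[\mathcal S\mid y]-\mathcal S\big|. \tag{17}
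$$

*Step 2: an observable proxy.* Compute $\widehat\lambda$ on each single window. Hoeffding's inequality given $x$ and Equation 10 show that $\|\widehat\lambda-\lambda\|_q\le C\sqrt\delta$ for every $q$. Clip each coordinate of $\widehat\lambda$ to $[\delta/4,1-\delta/4]$, and apply $\phi^{-1}$ to obtain $\check x$.

For one coordinate, let $\varpi=\min\{\lambda,1-\lambda\}$. If $\varpi\ge\delta/2$ and $|\widehat\lambda-\lambda|\le\varpi/2$, the clipping is inactive and $|\check x-x|\le4|\widehat\lambda-\lambda|/\varpi$. All moments of $1/\varpi$ are bounded. By Markov's inequality, the complementary event has probability at most $C_A\delta^A$ for every $A>0$. On that event, $|\check x-x|\le|x|+\log(4/\delta)$. Thus $\|\check x-x\|_q\le C\sqrt\delta$ for every $q$.

Define

$$\mathcal B(\vartheta)=\mathbb E_\vartheta[\mathcal S-\mathcal S(\check x)],\qquad \Delta_\vartheta=\mathcal S-\mathcal S(\check x)-\mathcal B(\vartheta).$$

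Apply (T1) separately to the odd and even windows. Under $\mathbb P_\vartheta$, for every $q$, this gives

$$
\|\Delta_\vartheta\|_q\le C\epsilon_*,\qquad|\nabla\mathcal B(\vartheta)|=KL\,|\mathrm{Cov}_\vartheta(\Delta_\vartheta,\mathcal S)|\le C\epsilon_*\sqrt{KL}. \tag{18}
$$

*Step 3: evaluation at the ML estimate.* Let

$$F_\vartheta(y)=\mathbb E_\vartheta[\Delta_\vartheta\mid y]=\mathbb E_\vartheta[\mathcal S\mid y]-\mathcal S(\check x)-\mathcal B(\vartheta).$$

Its derivative in $\vartheta$ is $KL\,\mathrm{Cov}_\vartheta(\mathcal S\mid y)-\nabla\mathcal B(\vartheta)$. Since $\check x$ is a function of $y$, we have $|\mathrm{Cov}_\vartheta(\mathcal S\mid y)|\le\mathbb E_\vartheta[|\Delta_\vartheta|^2\mid y]$. Equation 18 and $\delta\le3/2$ therefore give, under $\mathbb P_\vartheta$ and for every $q$,

$$\|F_\vartheta\|_q\le C\epsilon_*,\qquad\|\nabla F_\vartheta\|_q\le C\epsilon_*\sqrt{KL}.$$

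Fix $q>\max\{\dim\Theta,2\}$, and set $G_\vartheta=F_\vartheta p_\vartheta^{1/q}$. The product rule, Hölder's inequality and the bound on the score yield

$$\|G_\vartheta\|_{L^q(dy)}\le C\epsilon_*,\qquad\|\nabla G_\vartheta\|_{L^q(dy)}\le C\epsilon_*\sqrt{KL}.$$

Partition the convex set $\Theta$ by a grid of mesh $(KL)^{-1/2}$, and let $\vartheta$ now be the true parameter. Since $p_{\widehat\vartheta}\ge p_\vartheta$, (T5) gives, for each cell $Q$,

$$
\mathbb E_\vartheta\big[|F_{\widehat\vartheta}|^q\,\mathbf 1\{\widehat\vartheta\in Q\}\big]\le\int\sup_{\vartheta'\in Q}|G_{\vartheta'}|^q\,dy\le C\epsilon_*^q .
$$

By Hölder's inequality and the tail bound of part (i),

$$
\mathbb E_\vartheta|F_{\widehat\vartheta}|^2\le C\epsilon_*^2\sum_Q\mathbb P_\vartheta(\widehat\vartheta\in Q)^{1-2/q}\le C\epsilon_*^2 .
$$

Finally,

$$\mathbb E_{\widehat\vartheta}[\mathcal S\mid y]-\mathcal S=F_{\widehat\vartheta}-\Delta_\vartheta+\big(\mathcal B(\widehat\vartheta)-\mathcal B(\vartheta)\big).$$

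Each of the three terms has $L^2$ norm at most $C\epsilon_*$, the last by Equation 18 and part (i). Equation 17 now proves Equation 3.

*Step 4: bias and variance.* Write $\mathcal S=(\mathcal S_1,\mathcal S_2)$. The unconstrained oracle $\theta^{\rm or}$ has components $d^{\rm or}=\mathcal S_1/\sigma_s^2$ and $\Sigma^{\rm or}=\mathcal S_2-\sigma_s^2d^{\rm or}(d^{\rm or})^\top$. By Gaussian regression theory,

$$d^{\rm or}\sim\mathcal N\big(d,\Sigma/(KL\sigma_s^2)\big),\qquad KL\,\Sigma^{\rm or}\sim\mathrm{Wishart}(\Sigma,KL-1).$$

Its absolute biases and standard deviations are the terms other than $\mathcal E$ in part (ii).

We have $\theta^\circ=\theta^{\rm or}$ whenever $\theta^{\rm or}\in\Theta$. If $\theta$ is at distance at least $1/\Lambda$ from the boundary, Bernstein's inequality shows that this fails with probability at most $Ce^{-cKL}$. Both estimators have bounded fourth moments, so $\|\theta^\circ-\theta^{\rm or}\|_2\le Ce^{-cKL}$. Hence $\|\widehat\theta-\theta^{\rm or}\|_2\le\mathcal E$, and the four bounds follow from the triangle inequality. ∎

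### Lower bounds for arbitrary estimators

*Proof of part (iii).* For Equation 4, compare $\theta=(0,I)$ with the parameter $\theta'$ obtained by setting $\Sigma_{ij}=\Sigma_{ji}=t_0$, where $t_0=c_0\min\{1,\nu^{-1/2}\}$ and $c_0\le1/2$. The other neurons are independent of this pair and have the same law under both parameters, so we may take $N=2$. Neither law depends on the stimulus, so we may also take $s_k\equiv1$, which satisfies Assumption (3).

The means $m_k$ agree, so $\rho(\theta,\theta')^2=2\nu t_0^2$. For small $c_0$, Lemma 3 with $q=2$ bounds the total variation distance by $1/2$. Both $\Sigma_{ij}$ and $\mathbf N_{ij}$ differ by $t_0$ between the two parameters. Le Cam's two-point argument gives a maximal risk of at least $t_0^2/16$, which proves Equation 4.

We prove Equation 5 for randomized estimators as well. It then suffices to treat $a+b\le1$, because noisier data can be simulated from data with $a+b=1$. Put $\bar x=x-\mu$, whose entries are independent standard Gaussians at $\theta=(0,I)$. By Step 4 above,

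$$
\|\Sigma^\circ_{ij}-\Psi\|_2\le\frac C{KL},\qquad\text{where }\Psi=\frac1{KL}\sum_{k,l}\bar x^{(i)}_{k,l}\bar x^{(j)}_{k,l}. \tag{19}
$$

Below we choose enhanced observations $\widetilde u$ and functions $V_{k,l}(x)$. Define

$$
\partial_V=\sum_{k,l}V_{k,l}\,\partial_{x^{(i)}_{k,l}},\qquad\Xi_0=\sum_{k,l}\big(V_{k,l}\,\bar x^{(i)}_{k,l}-\partial_{x^{(i)}_{k,l}}V_{k,l}\big),\qquad\Xi_1=\partial_V\log p(\widetilde u\mid x).
$$

Our choices will satisfy

$$
\mathbb E\,\partial_V\Psi\ge1,\qquad\mathbb E\Xi_0^2\le CKL,\qquad\mathbb E\Xi_1^2\le CKL/\delta. \tag{20}
$$

These bounds suffice. We may assume that $f$ is square integrable, and regard it as a randomized function of $\widetilde u$. Integration by parts gives $\mathbb E[f\Xi_0]=\mathbb E[f\Xi_1]$ and $\mathbb E[\Psi\Xi_0]=\mathbb E\,\partial_V\Psi$. Also $\mathbb E[\Xi_1\mid x]=0$. By Equations 19 and 20,

$$
\mathbb E\big[(\Sigma_{ij}^\circ-f)(\Xi_0-\Xi_1)\big]=\mathbb E[\Sigma^\circ_{ij}\Xi_0]\ge1-C/\sqrt{KL}\ge\tfrac12
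$$

once $KL$ is large enough. The Cauchy–Schwarz inequality then gives Equation 5. It remains to verify Equation 20.

*Case 1: $b\le\max\{1/W,a\}$.* Partition the frames into singletons, and take $V_{k,l}=\bar x^{(j)}_{k,l}$. Then $\mathbb E\,\partial_V\Psi=1$ and $\mathbb E\Xi_0^2=KL$.

Given $x$, the frames of $\widetilde u$ are independent. Each carries Fisher information at most $1/4$ about $x^{(i)}_{k,l}$, because this is true of the spike itself. If $\sigma_w\gamma\ge1$, then (T2) and Equation 7 bound that information by

$$\frac{C}{\sigma_w^2\gamma^2}\cdot\frac{(\lambda(1-\lambda))^2}{1-\lambda}\le\frac{C}{aW}.$$

Thus $\mathbb E\Xi_1^2\le CKL\min\{W,1/a\}\le CKL/\delta$.

*Case 2: $b>\max\{1/W,a\}$.* Here $\sigma_w>W$ and $W\gamma<1$, so $K\ge2$. Partition each trial into pairs of consecutive windows, and set $V=0$ on any leftover window. On a pair, labeled $1$ and $2$, take

$$
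V_1=\zeta/\phi'(x_1^{(i)}),\qquad V_2=-\zeta/\phi'(x_2^{(i)}),\qquad\zeta=\bar x_1^{(j)}-\bar x_2^{(j)}.
$$

Since $1/\phi'\ge4$, we get $\mathbb E\,\partial_V\Psi\ge8\lfloor K/2\rfloor/K\ge1$. The pairs make independent centered contributions of bounded variance to $\Xi_0$, so $\mathbb E\Xi_0^2\le CKL$.

On one pair, $\partial_V=\zeta(\partial_1-\partial_2)$, where $\partial_k$ differentiates in $\lambda_k=\lambda_k^{(i)}$. Let $\psi$ be a bounded function of the pair's observations, let $\Phi=\mathbb E[\psi\mid x]$, and fix a value of $x$ at which $\mathbb E[\psi^2\mid x]\le1$. For frames $t$ and $t'$ in windows $1$ and $2$, let $\psi_{\beta\beta'}$ be the same conditional expectation with the two spikes of neuron $i$ fixed at $\beta$ and $\beta'$. Expanding each derivative in both spikes and averaging over $(t,t')$ gives

$$
(\partial_1-\partial_2)\Phi=\frac1W\sum_{t,t'}(\psi_{10}-\psi_{01})+\frac{\lambda_2-\lambda_1}W\,\partial_1\partial_2\Phi .
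$$

Put $\varpi=\phi'(x_1^{(i)})\phi'(x_2^{(i)})$. By (T2) and Equation 7, $|\psi_{10}-\psi_{01}|\le C\varpi^{-1/2}\sqrt W/\sigma_w$. The first term is therefore at most $C(\varpi b)^{-1/2}$ in absolute value. The derivative $\partial_1\partial_2\Phi$ is the conditional expectation of $\psi$ times the product of two independent binomial scores, so $|\partial_1\partial_2\Phi|\le W\varpi^{-1/2}$.

By duality and $b\le1$, the pair contributes at most $C\zeta^2/(\varpi b)$ to $\mathbb E[\Xi_1^2\mid x]$. The pairs are conditionally independent and $\delta\le3b$. Taking expectations and summing over the pairs gives $\mathbb E\Xi_1^2\le CKL/\delta$.

Equation 20 holds in both cases, which establishes part (iii) and with it Theorem 1. ∎
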